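# Effective conductance and the reach of the cumulative information flow in a linear network

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cumulative information flow from a unit to the rest of a network has been proposed as a measure of the unit's importance. We ask how well a partial record determines it, for steady states of stable linear networks with independent white noises. Give each link a conductance equal to its signal-to-noise ratio. If the unit and its direct targets are recorded, the error is at most the effective conductance from them to the unrecorded nodes, multiplied by 16, the maximal degree, and a dimensionless factor attached to the unit. No stability margin is needed. Conversely, on every finite weighted graph, if nodes may hold any number of units, there are two networks with that factor bounded and identical records whose flows differ by at least a constant times the effective conductance. Thus, with degrees, conductances and that factor bounded, large neighborhoods determine the flow uniformly exactly on recurrent graphs. The worst error at radius $r$ on a lattice has order $1/r$, $1/\log r$ and $1$ in dimensions one, two and higher.

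## I. Introduction

Power grids, neural circuits and ecosystems are networks in which some units matter much more than others. The important units need not be the best connected ones [4], and it is seldom possible to find them by removal experiments. Building on his theory of information flow [3], Liang [1] proposed to rank a unit by the flow from it to all the others taken together. He derived this *cumulative information flow*, gave a linear estimator for it, and observed that it is not the sum of the flows to the individual units.

This nonadditivity raises a question. The flow to a single unit vanishes unless the source drives that unit directly. Nevertheless, adding distant units to the target group changes the flow to the group, and the formula of [1] requires a time series for every unit. How much of the network must actually be recorded? Can the importance of a unit depend on parts of the network that are arbitrarily far away?

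There is in general no exact screening by neighbors. Boege et al. [5] showed that a sparse drift forces no conditional independences in the steady state beyond those that follow from marginal ones. Exponential screening is known in related problems under bounds on condition numbers [6], on stabilizability and detectability [7], or on mixing [8]. Bounds of this kind can degenerate near an instability, and steady states with slowly decaying conditional dependence do exist [9, 10]. We know of no earlier bound on the effect of unrecorded units on the cumulative flow.

We show that, for linear networks, the answer is given by an electrical quantity. The upper bound uses slowly varying cutoffs, in the tradition of Mermin and Wagner [11] and of Holley and Stroock [12]. Its main step is a commutator inequality for the precision matrix, suggested by the known Fisher information estimate between two stationary diffusions [13]. The matching lower bound uses a recursion from Duarte's solution of the inverse eigenvalue problem on trees [14], in the spirit of the Weyl–von Neumann theorem.

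Section II gives the setting and the upper bounds. Section III shows that no method of estimation improves on the conductance bound by more than a constant, when the degree and the factor attached to the unit are bounded. Section IV treats lattices of oscillators, and Section V concludes.

## II. Information flow from a unit to the recorded part of a network

By a *network* we mean a finite system

$$dx_i=\sum_{j=1}^n a_{ij}x_j\,dt+\sqrt{g_i}\,dw_i,\qquad g_i>0, \tag{1}$$

where the $w_i$ are independent Wiener processes and all eigenvalues of $A=(a_{ij})$ have negative real part. The coordinates are called *units*. We always consider the steady state, which is centered Gaussian with covariance $\Sigma=(\sigma_{ij})$.

For a set $S$ of units not containing $k$, the flow between subsystems [2, Theorem III.1] reduces to

$$T_{k\to S}=\sum_{i\in S}a_{ik}\,(\Sigma_{SS}^{-1}\Sigma_{Sk})_i . \tag{2}$$

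When $S$ consists of all the other units, this is the cumulative flow of [1], which we write $T_k$. Let $\sigma_{k|S}$ be the variance of $x_k$ given $x_S$, and $\sigma_{k|*}$ its variance given all other units.

The units sit on the *nodes* of a graph of maximal degree $d$. A node may hold any finite number of units, including none. We require $a_{ij}=0$ unless $i$ and $j$ are on the same node or on adjacent nodes. The *conductance* of the link between $\alpha$ and $\beta$ is

$$c_{\alpha\beta}=\kappa_{\alpha\beta}+\kappa_{\beta\alpha},\qquad 
\kappa_{\alpha\beta}=\sum_{i\in\alpha}\frac1{g_i}\,E\Big(\sum_{j\in\beta}a_{ij}x_j\Big)^2 .$$

This is the power of the transmitted signal divided by the noise intensity at the receiver. Like $T_k$, it is a rate. The *effective conductance* between disjoint node sets $K$ and $Z$ is

$$\mathcal C(K,Z)=\min\Big\{\sum_{\{\alpha,\beta\}}c_{\alpha\beta}(\chi_\alpha-\chi_\beta)^2:\ \chi=1\text{ on }K,\ \chi=0\text{ on }Z\Big\}. \tag{3}$$

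Standard facts about it can be found in [15].

From now on, $Z$ is the set of unrecorded nodes, and $S$ is the set of units other than $k$ on nodes outside $Z$. The set $K$ consists of the nodes that hold $k$ or a unit $i$ with $a_{ik}\ne0$. Finally, put

$$q_k=\frac{\sigma_{k|S}^2}{g_k}\sum_i\frac{a_{ik}^2}{g_i}.$$

This number is dimensionless. If $g_i=1$, $\|A\|\le L$ and $\sigma_{kk}\le V$, then $q_k\le L^2V^2$.

**Theorem II.1.** *If $K$ and $Z$ are disjoint, then*

$$|T_k-T_{k\to S}|\le 16\,d\,q_k\,\mathcal C(K,Z). \tag{4}$$

*Proof.* The flows, the conductances and $q_k$ are unchanged when the units are rescaled, so assume $g_i=1$. With $P=\Sigma^{-1}$, stationarity reads

$$A\Sigma+\Sigma A^T+I=0,\qquad PA+A^TP+P^2=0. \tag{5}$$

*Step 1: an expression for the error.* Let $U=S\cup\{k\}$ and $a=Ae_k$. The vector $a$ is supported in $U$. The regression coefficients in (2) equal $-\sigma_{k|S}(\Sigma_{UU}^{-1})_{ik}$, and $\sigma_{k|S}=1/(\Sigma_{UU}^{-1})_{kk}$. Therefore

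$$T_{k\to S}=a_{kk}-\sigma_{k|S}\,a^T\Sigma_{UU}^{-1}e_k .$$

The $(k,k)$ entry of (5) gives $|Pe_k|^2=-2a^TPe_k$. Applying the last display to the whole network, we get

$$T_k=a_{kk}+\tau,\qquad \tau=-\frac{a^TPe_k}{P_{kk}}=\frac{|Pe_k|^2}{2P_{kk}}. \tag{6}$$

Put $\Delta=P_{UU}-\Sigma_{UU}^{-1}$. Subtraction yields

$$T_{k\to S}-T_k=\sigma_{k|S}\,\big(\tau\Delta_{kk}+a^T\Delta e_k\big). \tag{7}$$

Since $E[(Px)x^T]=I$, we have $E[(Px)_U\mid x_U]=\Sigma_{UU}^{-1}x_U$. Hence $\Delta$ is the conditional covariance of $(Px)_U$ given $x_U$. In particular, it is positive semidefinite.

From $|Pe_k|^2=-2a^TPe_k$ we also get $P_{kk}\le|Pe_k|\le2|a|$. Since $1/P_{kk}=\sigma_{k|*}\le\sigma_{k|S}$, it follows that

$$\tau\le2\sigma_{k|S}|a|^2,\qquad q_k=\sigma_{k|S}^2|a|^2\ge\tfrac14 .$$

Let $\delta$ be the sum of $\Delta_{ii}$ over the units on $K$. Then $\Delta_{kk}\le\delta$ and $|a^T\Delta e_k|\le|a|\delta$, so

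$$|T_{k\to S}-T_k|\le(2q_k+\sqrt{q_k})\,\delta\le4q_k\delta. \tag{8}$$

*Step 2: a commutator inequality.* We claim that, for every real diagonal matrix $\chi$,

$$E\big|[\chi,P]x\big|^2\le4\,E\big|[\chi,A]x\big|^2. \tag{9}$$

Write $Y=[\chi,P]$ and $X=[\chi,A]$. Then $Y^T=-Y$ and $[\chi,A^T]=-X^T$. Commuting $\chi$ with the second equation in (5) gives

$$Y(A+P)+(A^T+P)Y+PX-X^TP=0 .$$

Multiply on the right by $\Sigma Y^T\Sigma$ and take the trace. The first two terms become

$$\operatorname{tr}\big[(A\Sigma+I)\,Y^T\Sigma Y\big]+\operatorname{tr}\big[(\Sigma A^T+I)\,Y\Sigma Y^T\big].$$

Here $Y^T\Sigma Y=Y\Sigma Y^T$, so by (5) their sum is $\operatorname{tr}(Y\Sigma Y^T)$. Each of the last two terms becomes $\operatorname{tr}(X\Sigma Y^T)$. Thus

$$E|Yx|^2=-2E[Xx\cdot Yx],$$

and the Cauchy–Schwarz inequality gives (9).

*Step 3: the cutoff.* Let $\chi$ be a minimizer in (3), regarded as a diagonal matrix on the units. For a unit $i$ on $K$,

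$$([\chi,P]x)_i=(Px)_i-(P\chi x)_i .$$

The last term depends only on $x_U$, so $\Delta_{ii}\le E([\chi,P]x)_i^2$. Now use (9), followed by Cauchy–Schwarz over the at most $d$ neighbors of each node:

$$\delta\le4\sum_\alpha\sum_{i\in\alpha}E\Big(\sum_\beta(\chi_\alpha-\chi_\beta)\sum_{j\in\beta}a_{ij}x_j\Big)^2\le4d\,\mathcal C(K,Z).$$

Together with (8), this proves the theorem. Q.E.D.

The matrix $P$ is usually dense. Inequality (9) says that its long-range entries are nevertheless controlled by the sparse matrix $A$, however slowly the network relaxes.

For later use, note that $\tau\ge P_{kk}/2$ in (6). In the original variables this reads

$$T_k\ge a_{kk}+\frac{g_k}{2\sigma_{k|*}}. \tag{10}$$

### A. A typical unit

On a rapidly growing graph, the right side of (4) need not become small as the record is enlarged. If couplings and variances are uniformly bounded, most units still have a small error. Let $T_k^{(r)}$ be the flow from $k$ to the other units within graph distance $r$.

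**Theorem II.2.** *Suppose that $g_i=1$ and $\sigma_{ii}\le V$ for all $i$, and that the operator norm of $A$ is at most $L$. There is an absolute constant $C$ such that, on any graph and for all $r\ge7$,*

$$\frac1n\sum_k|T_k-T_k^{(r)}|\le CL^3V^2\,\frac{\log^2r}{r^2}.$$

*Proof.* Rescale time and amplitude so that $L=1$. This replaces $V$ by $LV$ and divides the flows by $L$. Testing (5) on a top eigenvector of $P$ gives $\|P\|\le2$, so $\tau\le1$ in (6).

Let $Q$ be a matrix of range $r-1$, meaning that its entries vanish between units at larger distance. Put $y=(P-Q)x$. Both $(Qx)_k$ and $(A^TQx)_k$ depend only on units within distance $r$ of $k$. In (7) we therefore have $\Delta_{kk}\le Ey_k^2$ and $a^T\Delta a\le E(A^Ty)_k^2$. Summing over $k$ and using Cauchy–Schwarz,

$$\sum_k|T_k-T_k^{(r)}|\le2V\,E|(P-Q)x|^2. \tag{11}$$

To choose $Q$, let $0<\varepsilon\le1$ and consider, on $H^1(0,\infty)^n$, the form

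$$J(\phi)=\int_0^\infty\big(|\dot\phi+A\phi|^2+\varepsilon^2|\phi|^2\big)\,dt .$$

By the linear-quadratic regulator theorem [16], its minimum subject to $\phi(0)=b$ is $b^TP_\varepsilon b$, where the symmetric matrix $P_\varepsilon$ satisfies

$$P_\varepsilon A+A^TP_\varepsilon+P_\varepsilon^2=\varepsilon^2I. \tag{12}$$

With $u=\dot\phi+A\phi$, equation (5) gives

$$\tfrac d{dt}\,\phi^TP\phi=2u\cdot P\phi+|P\phi|^2\ge-|u|^2 .$$

Integration shows that $P_\varepsilon\succeq P$. Multiplying (12) by $\Sigma$ and taking the trace gives $\operatorname{tr}(P_\varepsilon^2\Sigma)=\operatorname{tr}P_\varepsilon+\varepsilon^2\operatorname{tr}\Sigma$. Consequently

$$E|(P_\varepsilon-P)x|^2=\varepsilon^2\operatorname{tr}\Sigma-\operatorname{tr}(P_\varepsilon-P)\le\varepsilon^2nV. \tag{13}$$

We approximate $P_\varepsilon$ by the polynomial method of [6]. In the $H^1$ inner product, $J$ is represented by a self-adjoint operator $M$ of range 2, with $\varepsilon^2/3\le M\le3$. In each coordinate, split $H^1$ orthogonally as $\mathbb Re^{-t}\oplus H_0^1$, noting that $e^{-t}$ has norm one. In the resulting blocks,

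$$P_\varepsilon=M_{00}-M_{01}M_{11}^{-1}M_{10}.$$

Chebyshev approximation provides a polynomial $p$ of degree $m-1$ with $|1-sp(s)|\le2e^{-2m\varepsilon/3}$ on $[\varepsilon^2/3,3]$. The matrix $Q=M_{00}-M_{01}p(M_{11})M_{10}$ has range $2m+2$. Since $0\le M_{01}M_{11}^{-1}M_{10}\le M_{00}\le3$, it satisfies

$$\|Q-P_\varepsilon\|\le6e^{-2m\varepsilon/3}.$$

Take $m=\lfloor(r-3)/2\rfloor$ and $\varepsilon=3\log m/(2m)$. By (13), $E|(P-Q)x|^2\le(\varepsilon+6/m)^2nV$. Now apply (11). Q.E.D.

## III. Limits of estimation from a partial record

Theorem II.1 concerns one particular approximation to $T_k$. One might hope to do better by using the full histories of the recorded units. The next theorem shows that the missing information can be absent from these histories altogether. Put $q_0=3\times10^4$.

**Theorem III.1.** *Take any finite graph with positive link weights $\bar c$, a node $o$, and a set of nodes $Z$ not containing $o$. Suppose that the effective conductance $\bar{\mathcal C}$ between $o$ and $Z$ for these weights is positive. Then there are two networks on the graph, with the same units, and a unit $k$ on $o$, such that:*

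1. *in both networks, $c\le\bar c$ on every link, $K=\{o\}$ and $q_k\le q_0$;*
2. *in both networks, $T_{k\to S}=0$ and the flow from $k$ to each single unit is zero;*
3. *the trajectories of the units outside $Z$ have the same joint law in the two networks;*
4. *$T_k=0$ in the first network, and $T_k\ge\bar{\mathcal C}/320^2$ in the second.*

The idea is to carry fluctuations from $Z$ to $k$ as waves, with each route using its own frequency band. A narrow band needs only weak couplings, and so can use links of small conductance.

We first work on a finite rooted tree $\mathsf T$ with a *unit flow* $\theta$. This means that $\theta_v>0$, that $\theta_\rho=1$ at the root $\rho$, and that at each nonleaf vertex $\theta_v$ is the sum of the values at its children.

**Lemma III.2.** *Let $\mu$ be a finitely supported probability measure on an interval of length $B$. One can attach finitely many pendant vertices to the leaves of $\mathsf T$, and find a real symmetric matrix $H$ supported on the diagonal and the edges of the enlarged tree, such that the spectral measure of $H$ at $e_\rho$ is $\mu$ and*

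$$H_{uv}^2\le B^2\theta_v^2/4\qquad\text{whenever }u\text{ is a child of }v\text{ in }\mathsf T. \tag{14}$$

*Proof.* We show, by induction from the leaves, that the subtree at $v$ can realize any finitely supported probability measure $\mu_v$ on an interval $I_v$ of length $B\theta_v$.

The function $m_v(\zeta)=\int d\mu_v(s)/(\zeta-s)$ has one simple zero between each pair of consecutive atoms and no other zeros. Partial fractions and expansion at infinity give

$$\frac1{m_v(\zeta)}=\zeta-b_v-\int\frac{d\nu(s)}{\zeta-s}.$$

Here $b_v$ is the mean of $\mu_v$, and $\nu$ is a finitely supported nonnegative measure on $I_v$. Its mass is the variance of $\mu_v$, which is at most $B^2\theta_v^2/4$. Set $H_{vv}=b_v$.

If $v$ is a leaf, attach one pendant vertex for each atom $s$ of $\nu$, with diagonal entry $s$ and coupling $\sqrt{\nu(\{s\})}$.

Otherwise, partition $I_v$ into intervals $I_u$ of lengths $B\theta_u$, one for each child $u$. Put $H_{uv}=\sqrt{\nu(I_u)}$, and realize the normalized restriction of $\nu$ to $I_u$ on the subtree at $u$. If that restriction is zero, use any point mass in $I_u$.

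In both cases the Schur complement formula shows that the resolvent of the subtree has diagonal entry $m_v(\zeta)$ at $v$. Q.E.D.

**Lemma III.3.** *Suppose that $\rho$ has a single child $\rho'$. Let $B>0$ and $h_v>0$, $v\in\mathsf T$, satisfy*

$$\sum_vh_v\le B/80,\qquad h_\rho,\ h_{\rho'}\ge B/320. \tag{15}$$

*Then there are two networks with the following properties.*

- *Each has two main units at every vertex of $\mathsf T$ and further units at the leaves. Different vertices are coupled only along edges, and only through main units.*
- *The main units have identity covariance, and have the same trajectories in both networks.*
- *The edge from $v$ to a child $u$ has conductance at most $B^2\theta_v^2/\min(h_u,h_v)$.*
- *Some unit $k$ at $\rho$ drives only main units at $\rho$ and $\rho'$, and has $q_k\le q_0$ for every choice of $S$. It has $T_k=0$ in the first network and $T_k\ge B/320$ in the second.*

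*Proof.* Choose an integer $N$ with $\eta:=B/(2\pi N)\le\min_v h_v$. Apply Lemma III.2 to the uniform measure on $N$ points of $[-B/2,B/2]$ with spacing $B/N$. Set $h_v=0$ on the pendant vertices, and put $\gamma_v=h_v+\eta$ and $\Gamma=\operatorname{diag}(\gamma_v)$. Consider the oscillators

$$dz=-(\mathrm iH+\tfrac12\Gamma)z\,dt+\Gamma^{1/2}(dw+\mathrm i\,dw'). \tag{16}$$

The units are the real and imaginary parts of the $z_v$. Those of a pendant vertex are placed at its leaf. Let $x_k=\operatorname{Re}z_\rho$.

In real form, (16) is $dx=A_0x\,dt+G_0^{1/2}dw$ with $A_0+A_0^T=-G_0$. Thus $A_0$ is stable and the covariance is the identity. An edge $uv$ of $\mathsf T$ has conductance $2H_{uv}^2(1/\gamma_u+1/\gamma_v)$, which obeys the stated bound by (14). Also $a_{kk}=-\gamma_\rho/2$, $g_k=\gamma_\rho$ and $\sum_vH_{v\rho}^2=\int s^2d\mu\le B^2/4$. Hence

$$q_k\le\tfrac14+\tfrac14\,320^2\le q_0 .$$

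*Most of the variance of $x_k$ comes from the pendant vertices.* Let

$$\psi(t)=e^{-(\mathrm iH+\Gamma/2)t}e_\rho,\qquad \psi^0(t)=e^{-(\mathrm iH+\eta/2)t}e_\rho .$$

The generator in (16) equals its transpose. So the noises at the vertices of $\mathsf T$ contribute

$$W=\sum_{v\in\mathsf T}\gamma_v\int_0^\infty|\psi_v|^2dt\le2\sum_vh_v\int_0^\infty|\psi_v|^2dt$$

to the variance of $x_k$. Now

$$\frac d{dt}|\psi-\psi^0|^2=-\eta|\psi-\psi^0|^2-\sum_vh_v|\psi_v|^2+\operatorname{Re}\sum_vh_v\overline{\psi_v^0}\,\psi_v .$$

The difference $\psi-\psi^0$ vanishes at $0$ and at infinity. Integration and Cauchy–Schwarz therefore give

$$\sum_vh_v\int_0^\infty|\psi_v|^2dt\le\sum_vh_v\int_0^\infty|\psi_v^0|^2dt .$$

By the choice of $\mu$, we have $e_\rho=N^{-1/2}\sum_{j=1}^N\varphi_j$, where the $\varphi_j$ are orthonormal eigenvectors of $H$ with eigenvalues spaced by $B/N$. Thus $|(e^{-\mathrm iHt}e_\rho)_v|^2$ has period $1/\eta$. By Parseval's identity, its integral over one period is

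$$\frac1{\eta N}\sum_j|\varphi_j(v)|^2\le\frac{2\pi}B .$$

Summing over periods with the weight $e^{-\eta t}$, we find

$$\int_0^\infty|\psi_v^0|^2dt\le\frac{2\pi}{(1-e^{-1})B}<\frac{10}B .$$

By (15), $W\le1/4$.

*Units at the leaves can reproduce the remaining part of $x_k$.* For a leaf $b$, let $\Pi_b$ be the coordinate projection onto the units of its pendant vertices. Place at $b$ a further vector of units $y^b$, of the same dimension as $x$, obeying

$$dy^b=\big(A_0y^b+\lambda[A_0,\Pi_b]x\big)dt+\epsilon\,dw^b. \tag{17}$$

The new noises are independent, and $\lambda=0$ in the first network while $\lambda=1$ in the second. The vector $[A_0,\Pi_b]x$ involves only units placed at $b$, so no conductance changes. Both networks are stable, since their drift matrices are block triangular with diagonal blocks $A_0$. The process $x$ is the same in both.

For $\lambda=0$, the variable $x_k$ is independent of all other units, so $T_k=0$.

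For $\lambda=1$, the vector $\xi=x-\sum_b(y^b+\Pi_bx)$ satisfies

$$d\xi=A_0\xi\,dt+\Big(I-\sum_b\Pi_b\Big)G_0^{1/2}dw-\epsilon\sum_bdw^b .$$

Since $\xi_k=x_k-\sum_by_k^b$, we obtain

$$\sigma_{k|*}\le E\xi_k^2=W+O(\epsilon^2)\le\tfrac13$$

for small $\epsilon>0$. By (10), $T_k\ge\gamma_\rho\ge B/320$. Q.E.D.

*Proof of Theorem III.1.* Let $\vartheta_e\ge0$ be the magnitude on the link $e$ of the unit electrical current from $o$ to $Z$. Then $\sum_e\vartheta_e^2/\bar c_e=1/\bar{\mathcal C}$. The current is acyclic, so it decomposes into paths $p$ from $o$ to $Z$ with weights $\theta_p>0$ satisfying

$$\sum_p\theta_p=1,\qquad\sum_{p\ni e}\theta_p=\vartheta_e .$$

Build $\mathsf T$ from a root $\rho$, its child $\rho'$, and a separate copy of each path whose first vertex is a child of $\rho'$. Place $\rho$ and $\rho'$ on $o$, and every other vertex on the node that it copies. The copy of $p$ carries the flow $\theta_p$. All leaves lie on $Z$.

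Take $B=\bar{\mathcal C}/320$ and $h_\rho=h_{\rho'}=B/320$. Start the other $h_v$ at zero. For each link $e$ of each path $p$, add $B^2\theta_p\vartheta_e/\bar c_e$ to $h$ at both ends of its copy. Then

$$\sum_vh_v=\frac B{160}+\frac{2B^2}{\bar{\mathcal C}}=\frac B{80},$$

so Lemma III.3 applies. The copy of $e$ in $p$ has conductance at most $\bar c_e\theta_p/\vartheta_e$. Different copies of $e$ involve different units, so their conductances add, to at most $\bar c_e$.

All recorded units, and all units driven by $k$, are main units. Those other than $k$ are uncorrelated with $x_k$, which proves assertion 2. The remaining assertions are given by the lemma. Q.E.D.

In the second network the flow from $k$ is entirely collective: none of it goes to any single unit, or to the recorded units as a group.

**Corollary III.4.** *Fix a node $o$ of an infinite connected graph of bounded degree, and fix $q\ge q_0$. Let $\mathcal E(r)$ be the supremum of $|T_k-T_k^{(r)}|$ over all networks on the graph with link conductances at most 1, and all units $k$ on $o$ with $q_k\le q$. Then $\mathcal E(r)\to0$ if and only if simple random walk on the graph is recurrent.*

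*Proof.* Give every link the weight 1, and let $Z_r$ be the complement of the ball of radius $r$. The effective conductance from a fixed finite nonempty set to $Z_r$ tends to zero on a recurrent graph, and has a positive limit on a transient graph [15]. In the first case apply Theorem II.1, noting that $K$ lies in the ball of radius 1. In the second case apply Theorem III.1 to the ball of radius $r+1$. Q.E.D.

## IV. Application to lattices of coupled oscillators

The construction for a general graph places many units on each node. On a lattice, one complex oscillator per recorded node is enough.

**Theorem IV.1.** *Fix $q\ge q_0$ and let $r\ge2$. Consider networks on $\mathbb Z^D$ with link conductances at most 1, recorded on the box $[-r,r]^D$, and units $k$ at the origin with $q_k\le q$. Then*

$$\sup|T_k-T_{k\to S}|\asymp\begin{cases}1/r,&D=1,\\ 1/\log r,&D=2,\\ 1,&D\ge3,\end{cases}$$

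*with constants depending only on $D$ and $q$. Moreover, two such networks can have identical records, at most two units on each recorded node, and values of $T_k$ that differ by this order.*

*Proof.* For the upper bounds, apply Theorem II.1 with a test function in (3) that equals 1 for $|\alpha|_\infty\le1$. Elsewhere, take

$$\chi_\alpha=\Big(1-\frac{|\alpha|_\infty-1}r\Big)_+\ \ (D=1),\qquad 
\chi_\alpha=\Big(1-\frac{\log|\alpha|_\infty}{\log(r+1)}\Big)_+\ \ (D=2),$$

and $\chi_\alpha=0$ for $D\ge3$. The energies are $O(1/r)$, $O(1/\log r)$ and $O(1)$.

For the lower bounds, let $\mathsf T$ be a subtree of the lattice rooted at the origin, with all leaves outside the box. Suppose that the root has one child and that every vertex has at most two. Given a unit flow $\theta$, put

$$R=\sum_v\theta_v^2,\qquad B=\frac1{480R}.$$

Set $h_v=B^2(\theta_v^2+\theta_{v^-}^2)$, where $v^-$ is the parent of $v$ and the second term is omitted at the root. Then add $B/320$ at the root and at its child. We have

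$$\sum_vh_v\le3B^2R+\frac B{160}=\frac B{80}.$$

Lemma III.3 gives two networks with conductances at most 1, identical records and $T_{k\to S}=0$. Their values of $T_k$ differ by at least $B/320$. It remains to find trees with $R=O(r)$, $O(\log r)$ and $O(1)$.

For $D=1$, take a path. For $D\ge2$ we use a vertex-disjoint variant of the trees of Doyle and Snell [15]. Call the first coordinate the height, and call an upward line a wire. Begin with one wire leaving the origin.

Suppose that $w$ wires occupy the transverse positions $0,\dots,w-1$ at height $t$. At height $t+w-j$, let wire $j$ run sideways from $j$ to $2j+1$. It then continues upward from both $2j$ and $2j+1$, and its flow is divided equally. At that height the wires with smaller indices lie below position $j$, while the descendants of those with larger indices lie at positions at least $2j+2$. So no wires meet. This step doubles the number of wires and uses $O(w^2)$ vertices.

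For $D=2$, these vertices carry flow at most $1/w$, so each step adds $O(1)$ to $R$. After $O(\log r)$ steps all wires have left the box.

For $D\ge3$, use three coordinates. Double a $w\times w$ array of wires in one transverse direction and then in the other. This uses $O(w^3)$ vertices, each with flow at most $w^{-2}$, and adds $O(1/w)$ to $R$. The sum over $w=1,2,4,\dots$ is finite.

In each case, cut every branch at its first vertex outside the box. Q.E.D.

## V. Summary

We have asked how much of a network must be recorded to know the cumulative information flow from one of its units. For the steady state of a stable linear network with independent white noises, with the unit and its direct targets recorded,

$$|T_k-T_{k\to S}|\le16\,d\,q_k\,\mathcal C(K,Z).$$

The conductance of a link is its signal-to-noise ratio. For bounded $d$ and $q_k$ (with bound at least $q_0$), this is optimal up to a constant on every finite weighted graph, even among estimators that use the entire recorded history.

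With bounded link conductances as well, the dividing line is recurrence. On a chain or a planar lattice, a large enough record determines the flow to any prescribed accuracy. In three dimensions, a fixed amount of flow can be undetectable from an arbitrarily large neighborhood. If the noises have unit intensity and the coupling norm and the variances are bounded, the error averaged over the units is $O(r^{-2}\log^2r)$ on every graph.

The lower bounds use many units on the unrecorded nodes. We have not shown that the dependence on $d$ and $q_k$, or the averaged rate, is optimal. Inequality (9) uses linearity, and nonlinear networks, including the Stuart–Landau example of [1], are not covered.

## References

1. X. S. Liang, Measuring the importance of individual units in producing the collective behavior of a complex network, arXiv:2104.09290.
2. X. S. Liang, The causal interaction between the subnetworks of a complex network, arXiv:2112.14160.
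3. X. S. Liang, Information flow and causality as rigorous notions *ab initio*, Phys. Rev. E **94**, 052201 (2016).
4. G. Tanaka, K. Morino and K. Aihara, Dynamical robustness in complex networks: the crucial role of low-degree nodes, Sci. Rep. **2**, 232 (2012).
5. T. Boege, M. Drton, B. Hollering, S. Lumpp, P. Misra and D. Schkoda, Conditional independence in stationary diffusions, arXiv:2408.00583.
6. S. Demko, W. F. Moss and P. W. Smith, Decay rates for inverses of band matrices, Math. Comp. **43**, 491 (1984).
7. S. Shin, Y. Lin, G. Qu, A. Wierman and M. Anitescu, Near-optimal distributed linear-quadratic regulator for networked systems, arXiv:2204.05551.
8. P. Rosa-Ruiz, M. Scandi, Á. Capel and Á. M. Alhambra, Static features from mixing in short- and long-range Lindbladians: Markov property and correlations, arXiv:2606.28054.
9. Y.-H. Chen and T. Grover, Markov length can diverge in systems whose universal physics is spatially Markovian, arXiv:2610.11235.
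10. A.-R. Negari, Y. Zou and T. H. Hsieh, Instability of Markov chains under infinitesimal coherent dissipation, arXiv:2610.18983.
11. N. D. Mermin and H. Wagner, Phys. Rev. Lett. **17**, 1133 (1966); for recurrent graphs, F. Merkl and H. Wagner, J. Stat. Phys. **75**, 153 (1994).
12. R. A. Holley and D. W. Stroock, In one and two dimensions, every stationary measure for a stochastic Ising model is a Gibbs state, Commun. Math. Phys. **55**, 37 (1977).
13. V. I. Bogachev, A. I. Kirillov and S. V. Shaposhnikov, The Kantorovich and variation distances between invariant measures of diffusions and nonlinear stationary Fokker–Planck–Kolmogorov equations, Math. Notes **96**, 855 (2014).
14. A. Leal Duarte, Construction of acyclic matrices from spectral data, Linear Algebra Appl. **113**, 173 (1989).
15. P. G. Doyle and J. L. Snell, *Random Walks and Electric Networks* (MAA, 1984); R. Lyons and Y. Peres, *Probability on Trees and Networks* (Cambridge University Press, 2016).
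16. R. E. Kalman, Contributions to the theory of optimal control, Bol. Soc. Mat. Mexicana **5**, 102 (1960).
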